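# Finite-Sample A Posteriori Analysis of the Deep BSDE Method for Allen–Cahn and Other Semilinear Heat Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theory for the Deep BSDE method bounds the error by the expected terminal loss, but a computation sees only an average over $M$ paths. For unconstrained networks this average gives no upper bound on the expectation. For the Allen–Cahn equation, the expectation can be doubly exponential in the number $N$ of time steps even when the exact gradient is used.

We prove that the sampled loss nevertheless controls the error. We treat semilinear heat equations with bounded Lipschitz terminal data and a generator that is one-sided and locally Lipschitz in the solution, and Lipschitz in space and in the gradient. The networks are arbitrary measurable functions of the forward state, chosen independently of the sample. For gradient-independent generators, the squared error of the initial value is at most a constant times the sampled loss plus the time step, with high probability, once $M\gtrsim N$. For Allen–Cahn this holds once $M\gtrsim N^{2/3}$, and a vanishing loss forces a vanishing error once $M\gtrsim N^{1/3}$. These three thresholds are optimal up to logarithms, and the constants depend neither on the dimension nor on the networks. As an application, near-minimizers of the sampled loss over XNets with unconstrained weights converge for Allen–Cahn with order $1/2$ in probability, in each fixed dimension, for suitable polynomial widths and sample sizes.

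## 1. Introduction

Reaction–diffusion models and stochastic control problems lead to semilinear heat equations

$$
\partial_tu+\tfrac12\Delta u+f(t,x,u,\nabla u)=0\quad\text{on }[0,T)\times\mathbb R^d,\qquad u(T,\cdot)=g. \tag{1}
$$

Grid methods are out of reach when $d$ is large. The Deep BSDE method of E, Han and Jentzen [9] simulates the associated backward stochastic differential equation (BSDE) forward over $N$ steps of size $h$. It uses a trainable initial value $y_0$, replaces $\nabla u$ by networks, and minimizes the mean square of the terminal mismatch $R$.

The method is justified by a posteriori estimates of the form

$$
|y_0-u(0,\xi)|^2\le C\,(\mathbb ER^2+h). \tag{2}
$$

These were proved by Bender and Steiner [5] for decoupled equations and by Han and Long [11] under weak coupling. More general couplings are treated by Negyesi, Huang and Oosterlee [16] and by Bender and Flierl [4]. Zheng, Yue, Xia and Li [20] seek to explain the observed success of the method for non-Lipschitz generators, in particular the Allen–Cahn generator $f=y-y^3$, using the XNet architecture [14]. They regard the gap between expected and sampled loss as a Monte Carlo error.

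Two obstacles separate (2) from an actual computation. First, samples cannot bound a mean from above without information on the tails [3]. Here the tails matter, because a control can imitate a doubling strategy [12]: it starts from a wrong $y_0$, matches $g$ on nearly every path, and pays on an event that is never sampled. Second, for Allen–Cahn the Euler recursion has exploding moments (Remark 2). Then (2) says nothing even about accurate controls, and the moment bound for the exact solution used in [20] does not extend to the numerical one.

Generalization bounds are known for linear equations [6] and for backward schemes with Lipschitz generators [17]. They assume bounded weights and show that the sampled loss is close to its expectation. We instead bound the error directly by the sampled loss $l_M$, with no truncation of the generator, the solution or the networks. To our knowledge, such an estimate is new even for $f=0$.

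**Main contributions.** Our main results assume the setting (1), a bounded Lipschitz $g$, and the conditions on $f$ in Appendix A.

1. **A maximal inequality.** If the control depends only on the current forward state, its largest value is bounded in distribution by $C(1+\sqrt N|R|)$, up to a constant factor in the tail probabilities (Theorem 1). Such a control cannot hide a large bet.

2. **Finite-sample a posteriori estimates.** The sampled loss bounds the error of $y_0$, and the error of the whole solution in probability, with constants independent of the networks (Theorems 2 and 3).

3. **Matching examples.** For generators independent of $z$, at fixed confidence, the table gives sufficient sample sizes. Up to logarithms they are necessary for $f=0$ and for Allen–Cahn, respectively (Theorem 4). If the networks also read the backward variable, exponentially many paths are necessary even for $f=0$.

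| Generator | $l_M+h\to0$ forces error $\to0$ | error$^2\le C(l_M+h)$ |
|---|---|---|
| Lipschitz | $M\gtrsim N$ | $M\gtrsim N$ |
| Allen–Cahn | $M\gtrsim N^{1/3}$ | $M\gtrsim N^{2/3}$ |

4. **Convergence with XNet.** For Allen–Cahn, in an explicit range of sample sizes, the error is bounded by the time step, the approximation error and the optimization error, simultaneously for all weights (Theorem 5).

Several ideas in the proofs have precedents. Discrete hedging errors are known to reflect the variation of a smooth hedge [7]. Comparing short paths with common endpoints is used for additive functionals of Markov chains in [8]. The double use of Doob's inequality is due to Rota [19], and relying only on lower bounds for empirical squares follows Mendelson [15]. No result of [20] is used.

**Outline of the article.** Section 2 describes the method. Section 3 states the a posteriori estimates and their limits. Section 4 treats XNet, and Section 5 concludes. Assumptions and longer proofs are in the appendices.

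## 2. Deep BSDE Method

### 2.1 Forward Backward Stochastic Differential Equation

Let $W$ be a $d$-dimensional Brownian motion with filtration $(\mathcal F_t)$, and fix $\xi\in\mathbb R^d$. Equation (1) corresponds to

$$
X_t=\xi+W_t,\qquad \mathcal Y_t=g(X_T)+\int_t^Tf(s,X_s,\mathcal Y_s,\mathcal Z_s)\,ds-\int_t^T\mathcal Z_s\cdot dW_s,
$$

with $\mathcal Y_t=u(t,X_t)$ [18]. Constant drift and diffusion coefficients reduce to this case by an affine change of variables.

### 2.2 Implementation of the Deep BSDE Method

Put $h=T/N$, $t_n=nh$, $X_n=X_{t_n}$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$. Given $y_0\in\mathbb R$ and Borel functions $\phi_n:\mathbb R^d\to\mathbb R^d$, the scheme is

$$
Y_0=y_0,\qquad Z_n=\phi_n(X_n),\qquad Y_{n+1}=Y_n-hf(t_n,X_n,Y_n,Z_n)+Z_n\cdot\Delta W_n. \tag{3}
$$

The residual is $R=Y_N-g(X_N)$. Its values on $M$ independent paths give the sampled loss

$$
l_M=\frac1M\sum_{j=1}^M|R^{(j)}|^2 .
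$$

No growth, regularity or integrability condition is imposed on the $\phi_n$.

### 2.3 Network Architecture

An XNet of width $L$ is a map

$$
x\mapsto\operatorname{Re}\sum_{k=1}^L\frac{A_k+iA_k'}{w_k\cdot x+c_k+ie_k}
=\sum_{k=1}^L\frac{(w_k\cdot x+c_k)A_k+e_kA_k'}{(w_k\cdot x+c_k)^2+e_k^2}, \tag{4}
$$

where $A_k,A_k',w_k\in\mathbb R^d$, $c_k\in\mathbb R$ and $e_k\in\mathbb R\setminus\{0\}$. The discrete time model of [20] has one XNet per step. The continuous time model has a single XNet with input $(t_n,x)$. The architecture matters only in Section 4.

## 3. Convergence of the Deep BSDE Method with a Sampled Loss

Assumptions 1 and 2, with their constants $K$, $K_z$ and $p$, are stated in Appendix A. We always take $Kh\le1/2$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $T$ and the constants in the assumptions. They do not depend on $d,N,M,y_0$ or the controls.

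### 3.1 Lipschitz and One-Sided Lipschitz Generators

The following inequality is the main tool.

**Theorem 1 (Maximal inequality).** *Under Assumption 1, the scheme (3) satisfies, for every $r\ge\sqrt h$,*

$$
\mathbb P\Big(\sqrt h\max_{n<N}|Z_n|>Cr\Big)\le C\,\mathbb P(|R|>r).
$$

The proof is in Appendix B. To state its consequences, define the error along a path by

$$
\mathrm{Err}=\max_{n\le N}|Y_n-\mathcal Y_{t_n}|+\Big(\sum_{n<N}\int_{t_n}^{t_{n+1}}|Z_n-\mathcal Z_t|^2dt\Big)^{1/2}.
$$

We call a number $\mathcal E$ an *error bound at level $\alpha$* if

$$
|y_0-u(0,\xi)|\le C\mathcal E,\qquad \mathbb P(\mathrm{Err}>s\mathcal E)\le C(\alpha+s^{-1/2})\quad\text{for all }s>0. \tag{5}
$$

The probability in (5) refers to a new, independent path. For $\delta\in(0,1)$ put

$$
\alpha=\frac{8\log(1/\delta)}M,\qquad \omega(\alpha)=\exp\Big(K_z\sqrt{2T\log(1/\alpha)}\Big). \tag{6}
$$

Thus $\omega=1$ for generators independent of $z$, and $\omega$ is subpolynomial in $M$ in general.

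**Theorem 2 (Finite-sample a posteriori estimate).** *Let Assumption 1 hold, fix $y_0$ and $(\phi_n)$, and suppose $\alpha\le c$. With probability at least $1-\delta$ over the sample,*

$$
\mathcal E=\big(1+\omega(\alpha)\sqrt{N\alpha}\,\big)\,(l_M+h)^{1/2}
$$

*is an error bound at level $\alpha$.*

**Remark 1.** The theorem applies to any trained network evaluated on a fresh sample. If an optimizer draws a fresh batch at each iteration, it also applies to the training losses. Using $\delta/(2j^2)$ at iteration $j$ covers simultaneously all iterations for which $\alpha\le c$. The network must act on each path separately, so batch normalization statistics must be frozen.

### 3.2 Allen–Cahn Type Equations

Superlinear dissipation reduces the number of paths required.

**Theorem 3.** *In the setting of Theorem 2, let Assumption 2 also hold with exponent $p>1$. With probability at least $1-\delta$,*

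$$
\mathcal E=(l_M+h)^{1/2}+\omega(\alpha)\,\big(N(l_M+h)\big)^{\frac1{p+1}}\alpha^{\frac p{p+1}} \tag{7}
$$

*is an error bound at level $\alpha$. In particular, for $f=y-y^3$,*

$$
|y_0-u(0,\xi)|\le C(l_M+h)^{1/2}+C\big(N(l_M+h)\big)^{1/4}\Big(\frac{\log(1/\delta)}M\Big)^{3/4}.
$$

The last term is at most $C(l_M+h)^{1/4}$ when $\alpha\le N^{-1/3}$, and at most $C(l_M+h)^{1/2}$ when $\alpha\le N^{-2/3}$. Theorem 2 is formula (7) with $p=1$.

For Allen–Cahn, a weaker estimate holds with the variable coefficients considered in [20].

**Proposition 1.** *Let $f=y-y^3$ and let $g$ be bounded and Lipschitz. Let $X$ be a diffusion whose coefficients are Lipschitz in space and $\frac12$-Hölder in time, and use its Euler scheme in (3). Allow $Z_n$ to be any Borel function of $\Delta W_0,\dots,\Delta W_{n-1}$. If $\alpha\le c$, then with probability at least $1-\delta$,*

$$
\mathcal E=(l_M+h)^{1/2}+\sqrt N\,\alpha
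$$

*is an error bound at level $\alpha$. Here $C$ also depends on the strong error constant of the Euler scheme.*

Theorems 2 and 3 and Proposition 1 are proved in Appendix C.

**Remark 2 (The expected loss explodes).** The divergence mechanism of [13] applies to (3) with $f=y-y^3$. We have $\mathbb E[|Y_{n+1}|\mid\mathcal F_{t_n}]\ge h|Y_n|^3$, so Jensen's inequality gives

$$
\sqrt h\,\mathbb E\big[|Y_N|\,\big|\,Y_1\big]\ge(\sqrt h\,|Y_1|)^{3^{N-1}}.
$$

For fixed $Z_0\neq0$, the event $\sqrt h|Y_1|\ge2$ has probability at least $e^{-O(N^2)}$. Hence $\mathbb ER^2$ grows at least doubly exponentially. This includes the exact gradient whenever $\nabla u(0,\xi)\ne0$.

### 3.3 Sharpness and Limits of the Estimates

In this subsection $d=T=1$, $\xi=0$ and $g=0$. The solution is $u=0$ in every example.

**Theorem 4 (Sharpness).** *Let $f=0$ and $p=1$, or let $f=y-y^3$ and $p=3$. Let $M\ge2$, $m\in[1/M,1]$ and $N\ge C(mM)^p$. There are $y_0\ge cm$ and bounded continuous functions $\phi_n$ such that*

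$$
\mathbb P\Big(l_M\le C\,\frac{m^{p+1}M^p\log M}N\Big)\ge\frac34 .
$$

The proof is in Appendix D. With $m=1$, the error stays bounded away from zero while the loss vanishes if $M^p\log M=o(N)$. With $p=3$ and $m=M^{-3/4}$, the ratio $y_0^2/(l_M+h)$ diverges if $M^{3/2}\log M=o(N)$. Both statements hold with probability at least $3/4$. They give the necessity claims in the table.

It is also essential in Theorem 2 that $Z_n$ does not depend on $Y_n$. Such dependence is allowed in the scheme of [11] for coupled equations.

**Proposition 2.** *Let $f=0$ and $y_0=1$. There is a linear feedback $Z_n=c_0Y_n/\sqrt h$ such that $\mathbb P(l_M\le e^{-cN})\ge3/4$ whenever $M\le e^{cN}/4$.*

*Proof.* For a standard normal variable $G$, we have $\mathbb E|1+c_0G|^{1/2}=1-c_0^2/8+o(c_0^2)$. Fix a small $c_0$ and write this expectation as $e^{-2c}$. Then $\mathbb E|Y_N|^{1/2}=e^{-2cN}$, so $\mathbb P(|Y_N|^{1/2}>e^{-cN})\le e^{-cN}$. Take a union bound over the paths. ∎

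**Remark 3 (HJB type equations).** The generator $f=-\frac12|z|^2$ must be excluded. For any $b$, the function $v=-\log(1+e^{bx-b^2t/2})$ solves the differential equation in (1). With $y_0=-\log2$ and $\phi_n=\partial_xv(t_n,\cdot)$, we have $Y_N\to v(1,W_1)$ in $L^2$, because $\partial_xv$ is bounded and Lipschitz. Moreover $\mathbb Ev(1,W_1)^2\le16e^{-b^2/8}$, since $\log(1+x)\le4x^{1/4}$. So even the expected loss can be arbitrarily small with a fixed error.

## 4. Generalization and Optimization Errors for XNet

Consider either the discrete time or the continuous time model. Let $\theta\in\mathbb R^P$ collect $y_0$ and all weights, with no restriction on their size, and put

$$
\kappa=P\big(N+\log(LM)\big)+\log(1/\delta).
$$

The next estimates hold for all $\theta$ at once, so $\theta$ may be fitted to the sample.

**Theorem 5.** *Let $f=y-y^3$, let Assumption 1 hold, and suppose $M\ge CN^{2/3}\kappa$.*

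*(a) With probability at least $1-\delta$, every $\theta$ satisfies*

$$
|y_0-u(0,\xi)|^2\le C\,(l_M(\theta)+h).
$$

*(b) Suppose also that some $\theta^*$, not depending on the sample, and some $\varepsilon>0$ satisfy*

$$
\mathbb P\Big(\sum_{n<N}h|\phi_n^{\theta^*}(X_n)-\nabla u(t_n,X_n)|^2>\varepsilon^2\Big)\le\frac\delta M,
\qquad M\le c\,\delta\, e^{c\min(\sqrt N,\,\varepsilon^{-2})}. \tag{8}
$$

*Then, with probability at least $1-4\delta$, every $\theta$ satisfies*

$$
|y_0-u(0,\xi)|^2\le C\Big(\frac{h+\varepsilon^2}\delta+l_M(\theta)-\inf_{\theta'}l_M(\theta')\Big).
$$

**Corollary 1.** *For the same equation, fix $d$ and $\delta$ and use the discrete time model. Let $L\ge(dN^4+1)^{d+1}$ and $M\ge N^3L$ grow polynomially in $N$. For large $N$, with probability at least $1-4\delta$, every $\theta$ with $l_M(\theta)\le\inf l_M+h$ satisfies*

$$
|y_0-u(0,\xi)|\le C_d\,(\delta N)^{-1/2}.
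$$

The proofs are in Appendix E. The width in the corollary comes from a crude approximation argument. In Theorem 5, the dimension enters only through $P$ and $\varepsilon$.

## 5. Conclusion

For the equations considered here, the sampled loss of the unmodified Deep BSDE method controls its error once the sample is large enough relative to $N$. This remains true when the expected loss explodes. For the heat and Allen–Cahn generators, the required sample sizes are determined up to logarithms.

We have not optimized the constants, and we do not prove that a particular optimizer attains a small loss. Apart from Proposition 1, variable diffusion coefficients are not covered.

## Appendix A: Assumptions

**Assumption 1.** There are $K\ge1$ and $K_z\in[0,K]$ with the following properties.

- H₁. $g$ is $K$-Lipschitz, $|g|\le K$, and $|f(t,x,0,0)|\le K$.
- H₂. $|f(t,x,y,z)-f(t',x',y,z')|\le K|t-t'|^{1/2}+Kd^{-1/2}|x-x'|+K_z|z-z'|$.
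- H₃. $(y-y')\big(f(t,x,y,z)-f(t,x,y',z)\big)\le K|y-y'|^2$. For every $b>0$, $f$ is Lipschitz in $y\in[-b,b]$ with a constant $K(b)$ independent of $(t,x,z)$.

The factor $d^{-1/2}$ is a normalization that makes the constants independent of $d$. It plays no role when $f=f(y,z)$.

**Assumption 2.** For some $p>1$, $\ \operatorname{sign}(y)f(t,x,y,0)\le K-|y|^p/K$.

The generator $y-y^3$ meets these conditions with $p=3$, $K_z=0$ and any $K\ge2$.

Clipping $y$ to $[-b,b]$ in $f$ produces a globally Lipschitz generator, whose BSDE has a unique solution [18]. The comparison theorem gives $|\mathcal Y|\le(K+1)e^{KT}$ for every $b$. So the clipping is inactive for large $b$, and

$$
|\mathcal Y_t|\le C,\qquad\mathbb E\int_0^T|\mathcal Z_t|^2dt\le C. \tag{9}
$$

We write $\gamma=e^{-2KT}$, so that $(1-Kh)^N\ge\gamma$.

**Lemma 1.** *Suppose $x_{n+1}\ge(1-Kh)x_n+e_n$ whenever $x_n>0$, for $n<k\le N$. Put $\Xi=\max_{j\le k}\big|\sum_{n<j}(1-Kh)^{-n-1}e_n\big|$. If $x_0>\Xi$, then $x_k\ge\gamma(x_0-\Xi)$.*

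*Proof.* By induction, $(1-Kh)^{-j}x_j\ge x_0+\sum_{n<j}(1-Kh)^{-n-1}e_n>0$. ∎

## Appendix B: Proof of the Maximal Inequality

**Lemma 2.** *There are $\alpha_0>0$ and $C_0\ge1$, depending only on $K$ and $T$, with the following property. Start (3) at a step $n_0<N$ from a point $(x,y)$, and let $r\ge\sqrt h$. If $\mathbb P(|R|>r)\le\alpha_0$, then $\sqrt h\,|\phi_{n_0}(x)|\le C_0r$.*

Theorem 1 follows at once. At the first step with $\sqrt h|Z_n|>C_0r$, the Markov property and Lemma 2 show that $|R|>r$ has conditional probability greater than $\alpha_0$.

*Proof of Lemma 2.* Relabel the steps so that $n_0=0$ and $Nh\le T$. The constant $\alpha_0\le1$ is fixed in Step 4. Put

$$
\varrho=r/\sqrt{\alpha_0},\qquad S_n(x,x')=\sqrt h\,|\phi_n(x)-\phi_n(x')|.
$$

We first bound the $S_n$ by resampling one point of the path at a time. We then apply these bounds to two paths that differ only in their first increment.

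**Step 1: monotonicity.** Consider two runs that follow the same $X$-path from step $n$, with values $y'\ge y$ at that step. They use the same controls. By H₃, their residuals satisfy $R'-R\ge\gamma(y'-y)$.

Let $\chi$ be the projection onto $[-2\varrho,2\varrho]$. For the scheme started at $(n,x,y)$, define

$$
H_n(x,y)=\mathbb E^{n,x,y}\chi(R),\qquad\pi_n(x,y)=\mathbb P^{n,x,y}(|R|\le r).
$$

The function $\chi$ is nondecreasing and has slope one within distance $\varrho$ of $[-r,r]$. Hence, for all $y,y'$,

$$
|H_n(x,y)-H_n(x,y')|\ge\gamma\,\pi_n(x,y)\min(|y-y'|,\varrho). \tag{10}
$$

Also, $H_n(X_n,Y_n)$ is a martingale with terminal value $\chi(R)$, and

$$
\mathbb E\chi(R)^2\le r^2+4\varrho^2\alpha_0=5r^2 .
$$

**Step 2: resampling one point.** For $1\le n<N$ let

$$
\tilde X_n=\tfrac12(X_{n-1}+X_{n+1})+\nu_n,
$$

where $\nu_n\sim N(0,\frac h2I)$ is independent of the path. Replacing $X_n$ by $\tilde X_n$ preserves the law of the path. Let $\tilde Y_{n+1}$ be the value that (3) produces on the modified path, and put $\Delta_n=Y_{n+1}-\tilde Y_{n+1}$.

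Both $H_{n+1}(X_{n+1},Y_{n+1})$ and $H_{n+1}(X_{n+1},\tilde Y_{n+1})$ have the same $L^2$ distance from $H_{n-1}(X_{n-1},Y_{n-1})$. The squares of these distances sum over $n$ to at most $2\mathbb E\chi(R)^2$. The triangle inequality and (10) give

$$
\gamma^2\sum_{n=1}^{N-1}\mathbb E\big[\pi_{n+1}(X_{n+1},Y_{n+1})^2\min(\Delta_n^2,\varrho^2)\big]\le40r^2. \tag{11}
$$

Condition on $X_0,\dots,X_n$ and $\tilde X_n$. This reveals $\Delta W_n+2\nu_n$, so $X_{n+1}$ is conditionally Gaussian with covariance $\frac{2h}3I$. Moreover,

$$
\Delta_n=\big(\phi_n(X_n)-\phi_n(\tilde X_n)\big)\cdot X_{n+1}+(\text{a function of the conditioning variables}).
$$

Thus $\Delta_n$ is conditionally Gaussian with variance $\frac23S_n^2$, where $S_n=S_n(X_n,\tilde X_n)$. Bounding its density gives

$$
\mathbb P\big(|\Delta_n|<S_n/4\ \big|\ X_n,\tilde X_n\big)\le\tfrac14 .
$$

Let $F=\mathbf 1_{\{|R|>r\}}$, and choose a Borel function $b_n$ with

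$$
b_n(X_n,\tilde X_n)=\mathbb E[F\mid X_n,\tilde X_n]=\mathbb E\big[1-\pi_{n+1}(X_{n+1},Y_{n+1})\,\big|\,X_n,\tilde X_n\big].
$$

Where $b_n\le1/4$, Markov's inequality shows that $\pi_{n+1}<1/2$ has conditional probability at most $1/2$. So $\pi_{n+1}\ge1/2$ and $|\Delta_n|\ge S_n/4$ hold together with conditional probability at least $1/4$. Now (11) yields

$$
\sum_{n=1}^{N-1}\mathbb E\Big[\min\big(S_n(X_n,\tilde X_n)^2,\varrho^2\big)\,\mathbf 1_{\{b_n(X_n,\tilde X_n)\le1/4\}}\Big]\le C_1r^2. \tag{12}
$$

Here $C_1=256\cdot40/\gamma^2$ does not depend on $\alpha_0$.

**Step 3: controlling $b_n$.** Let $E_{\le n}$ and $E_{\ge n}$ denote conditional expectation given $(X_0,\dots,X_n)$ and $(X_n,\dots,X_N)$. For $k\le n$, the Markov property gives

$$
E_{\le n}E_{\ge k}=E_{\ge k}E_{\le n}=\mathbb E[\,\cdot\mid X_k,\dots,X_n].
$$

Put $a_n(X_n)=\mathbb E[F\mid X_n]$. Then $a_n(X_n)\le E_{\ge n}(\max_kE_{\le k}F)$. Doob's inequality, used once in each direction of time, gives

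$$
\mathbb E\max_na_n(X_n)^2\le16\alpha_0. \tag{13}
$$

Next,

$$
\mathbb E[F\mid X_{n-1},X_n,X_{n+1}]-a_n(X_n)=E_{\ge n-1}(E_{\le n+1}-E_{\le n})F+E_{\le n}(E_{\ge n-1}-E_{\ge n})F .
$$

Conditioning the left side on $(X_n,\tilde X_n)$ gives $b_n-a_n$. By the orthogonality of martingale differences,

$$
\sum_{n=1}^{N-1}\mathbb E|b_n(X_n,\tilde X_n)-a_n(X_n)|^2\le4\alpha_0. \tag{14}
$$

**Step 4: resampling the first increment.** Let $w'=\frac12\Delta W_0+\nu$, where $\nu\sim N(0,\frac{3h}4I)$ is independent of the path. Put $\eta=\Delta W_0-w'$, $X_0'=x$, and $X_n'=X_n-\eta$ for $n\ge1$. Then $X'$ has the law of $X$, and $\eta\sim N(0,hI)$. Let $Y',Z',R'$ be the output of (3) along $X'$, started from the same $y$.

For each $1\le n<N$, the pairs $(X_n,X_n')$ and $(X_n,\tilde X_n)$ have the same law. Both are Gaussian with mean $(x,x)$, marginal covariances $nhI$ and cross-covariance $(n-\frac12)hI$. Each summand of (12) and (14) involves only one such pair. Therefore both inequalities hold with $X_n'$ in place of $\tilde X_n$.

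By (13), (14) and Chebyshev's inequality at level $1/8$,

$$
\mathbb P\big(b_n(X_n,X_n')>\tfrac14\text{ for some }n\big)\le64(16+4)\alpha_0=1280\,\alpha_0 .
$$

Fix $\alpha_0$ with $1282\,\alpha_0\le1/20$ and $20C_1\alpha_0<1$. By (12) and Markov's inequality, with probability at least $9/10$ we have $|R|,|R'|\le r$ and

$$
\sum_n\min(S_n(X_n,X_n')^2,\varrho^2)\le20C_1r^2<\varrho^2 .
$$

On this event no term is truncated, so

$$
\sum_{n=1}^{N-1}h|Z_n-Z_n'|^2\le20C_1r^2,\qquad|R|,|R'|\le r. \tag{15}
$$

**Step 5: the initial gap cannot be closed.** Put $D_n=Y_n-Y_n'$, so that $D_1=\phi_0(x)\cdot\eta$. When $n\ge1$ and $D_n>0$, H₂ and H₃ give $D_{n+1}\ge(1-Kh)D_n+e_n$, where

$$
e_n=(Z_n-Z_n')\cdot\Delta W_n-Kh\big(d^{-1/2}|\eta|+|Z_n-Z_n'|\big).
$$

Apply Lemma 1 from step 1. Since $D_N=R-R'+g(X_N)-g(X_N')$, on every path

$$
D_1\le\Xi+\gamma^{-1}\big(|R|+|R'|+|g(X_N)-g(X_N')|\big). \tag{16}
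$$

Three quantities have second moment at most $Cr^2$:

- the maximum of the martingale part of the sums defining $\Xi$, stopped before the sum in (15) first exceeds $20C_1r^2$, by Doob's inequality;
- $d^{-1/2}|\eta|$, whose second moment is $h$;
- $g(X_N)-g(X_N')$, whose second moment is at most $K^2h$.

For the last bound, write $X_N$ and $X_N'$ as a common vector plus independent $N(0,\frac h2I)$ vectors and use the Gaussian Poincaré inequality.

On the event (15) the stopping has no effect, and $\sum_nh|Z_n-Z_n'|\le Cr$. Hence the right side of (16) is at most $Cr$ with probability at least $4/5$. If $\phi_0(x)\ne0$, then $D_1>\frac12\sqrt h|\phi_0(x)|$ with probability greater than $3/10$. The two events intersect, which proves the lemma. ∎

## Appendix C: A Posteriori Estimation from Samples

We set $p=1$ when only Assumption 1 is imposed.

**Lemma 3.** *For $r\ge\sqrt h$ and $\lambda=C\big(r+(r^2/h)^{1/(p+1)}\big)$,*

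$$
\mathbb P\big(\max_{n\le N}|Y_n|>\lambda\big)\le C\,\mathbb P(|R|>r).
$$

*Proof.* Let $B=C_0r/\sqrt h\ge1$, and let $\tau$ be the first step with $|Y_n|>\lambda$. From step $\tau$ on, replace $Z_n$ by $\bar Z_n=Z_n\mathbf 1_{\{|Z_n|\le B\}}$, and call the resulting process $\bar Y$. We show that $|\bar Y_N|>r+K$ with conditional probability at least $1/2$. This implies

$$
\mathbb P(\tau\le N)\le2\,\mathbb P(\max_n|Z_n|>B)+2\,\mathbb P(|R|>r),
$$

and Theorem 1 completes the proof. By symmetry, assume $Y_\tau>\lambda$.

For $p=1$, use $f(t,x,y,z)\le Ky+2KB$ for $y>0$ and $|z|\le B$. Lemma 1 applies with $e_n=\bar Z_n\cdot\Delta W_n-2KBh$. The conditional mean of $\Xi$ is at most $CB$. So, with conditional probability at least $1/2$, we have $\bar Y_N\ge\gamma(\lambda-2CB)>r+K$.

For $p>1$, put $b=(\lambda/2)^p/(2K)$. Since $\lambda$ exceeds a large multiple of $B^{2/(p+1)}\ge B^{1/p}$, Assumption 2 gives $-f\ge b$ for $y\ge\lambda/2$ and $|z|\le B$. Let

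$$
U_k=\sum_{n=\tau}^{k-1}(hb+\bar Z_n\cdot\Delta W_n).
$$

Then $\exp(-2bU_k/B^2)$ is a supermartingale. So $U$ reaches $(-\infty,-\lambda/2]$ with conditional probability at most $e^{-b\lambda/B^2}\le1/2$. Otherwise, by induction, $\bar Y_k\ge\lambda+U_k>\lambda/2\ge r+K$ for all $k\ge\tau$. ∎

**Lemma 4.** *Let the $Z_n$ be arbitrary adapted controls. Let $\lambda\ge1$, $r\ge0$ and $\alpha\in(0,1/8]$ satisfy*

$$
\mathbb P(|R|>r)+\mathbb P(\max_n|Y_n|>\lambda)\le\alpha .
$$

*Then $\mathcal E=\big(\mathbb E\min(R^2,r^2)+h\big)^{1/2}+\lambda\alpha\,\omega(\alpha)$ is an error bound at level $\alpha$.*

*Proof.* **Stopping.** Put $G_n=Y_n-hf(t_n,X_n,Y_n,Z_n)$. Let $\tau$ be the first $n\le N$ such that $|Y_n|>\lambda$, or such that $n<N$ and $\max(|G_n|,\sqrt h|Z_n|)>\lambda$. Set $\tau=\infty$ if there is none, and let $\sigma=\min(\tau,N)$.

In the second case, $|Y_{n+1}|>\lambda$ has conditional probability at least $1/7$. So $\mathbb P(\tau<\infty)\le7\alpha<1$. The event $\{\tau=0\}$ is deterministic, hence $\tau\ge1$.

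A standard normal variable $G$ satisfies $\mathbb P(G>a+s)\le e^{-s^2/2}\mathbb P(G>a)$ for $a,s\ge0$. Therefore, on $\{\tau>n\}$,

$$
\mathbb E\big[(|Y_{n+1}|-\lambda)_+^2\,\big|\,\mathcal F_{t_n}\big]\le2\lambda^2\,\mathbb P(\tau=n+1\mid\mathcal F_{t_n}).
$$

Put $D_n=Y_n-\mathcal Y_{t_n}$ and $A=\{\tau<\infty\}\cup\{|R|>r\}$. Summing over $n$ and using (9), we get

$$
\mathbb P(A)\le8\alpha,\qquad\mathbb E[D_\sigma^2\mathbf 1_A]\le C\lambda^2\alpha. \tag{17}
$$

**Linearization.** For $t\in[t_n,t_{n+1})$ let $\hat Z_t=Z_n-\mathcal Z_t$. By H₂ and H₃,

$$
D_{n+1}=a_nD_n+\rho_n+\int_{t_n}^{t_{n+1}}\hat Z_t\cdot(dW_t-\beta_t\,dt). \tag{18}
$$

Here $a_n\ge1-Kh$ is $\mathcal F_{t_n}$-measurable, $\beta$ is progressive with $|\beta|\le K_z$, and

$$
\rho_n=\int_{t_n}^{t_{n+1}}\big[f(t,X_t,\mathcal Y_t,\mathcal Z_t)-f(t_n,X_n,\mathcal Y_{t_n},\mathcal Z_t)\big]dt .
$$

Assumption 1 gives $\|\rho_n\|_2\le Ch\big(h+\mathbb E\int_{t_n}^{t_{n+1}}|\mathcal Z_t|^2dt\big)^{1/2}$. By (9) and Cauchy–Schwarz, $\sum_n\|\rho_n\|_2\le C\sqrt h$.

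Let $\mathbb Q$ be the measure under which $\tilde W=W-\int\beta\,dt$ is a Brownian motion. For $t\in[t_n,t_{n+1})$ put $\hat D_t=a_nD_n+\int_{t_n}^t\hat Z\cdot d\tilde W$, and let

$$
\Gamma=|D_\sigma|+\sum_n|\rho_n| .
$$

The controls are bounded before step $\sigma$, and $\mathbb E_{\mathbb Q}(\int|\mathcal Z|^2dt)^{1/2}<\infty$. So the stopped stochastic integrals are $\mathbb Q$-martingales. Backward induction in (18) gives

$$
|D_n|\le\gamma^{-1}\mathbb E_{\mathbb Q}[\Gamma\mid\mathcal F_{t_n}]\quad(n\le\sigma),\qquad
|\hat D_t|\le\gamma^{-1}\mathbb E_{\mathbb Q}[\Gamma\mid\mathcal F_t]\quad(t<t_\sigma). \tag{19}
$$

**The initial value.** For $q\ge2$ we have $\|d\mathbb Q/d\mathbb P\|_q\le e^{(q-1)K_z^2T/2}$. Hölder's inequality and (17) give

$$
\mathbb E_{\mathbb Q}[|D_\sigma|\mathbf 1_A]\le C\lambda\,\alpha^{1-1/q}e^{(q-1)K_z^2T/2}.
$$

Choose $q=2+K_z^{-1}\sqrt{2\log(1/\alpha)/T}$, or let $q\to\infty$ if $K_z=0$. The right side is then at most $C\lambda\alpha\,\omega(\alpha)$. Outside $A$ we have $D_\sigma=R$ and $|R|\le r$. Cauchy–Schwarz now yields $\mathbb E_{\mathbb Q}\Gamma\le C\mathcal E$. The first part of (5) is (19) with $n=0$.

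**The processes.** Fix $s>0$. Let $\Psi(x)=x^2/(2s)$ for $|x|\le s$ and $\Psi(x)=|x|-s/2$ otherwise. This function is convex and $1$-Lipschitz, and $\Psi(a_nx)\ge(1-Kh)^2\Psi(x)$. Apply the Itô–Tanaka formula to $\Psi(\hat D)$ on each step $n<\sigma$, multiply by $(1-Kh)^{-2(n+1)}$, and sum. This gives

$$
\mathbb E_{\mathbb Q}\int_0^{t_\sigma}\mathbf 1_{\{|\hat D_t|<s\}}|\hat Z_t|^2dt\le Cs\,\mathbb E_{\mathbb Q}\Gamma .
$$

Combining Markov's inequality with Doob's weak inequality in (19), we obtain

$$
\mathbb Q(\tau=\infty,\ \mathrm{Err}>2s)\le C\mathcal E/s .
$$

Since $\mathbb P(\cdot)\le C\,\mathbb Q(\cdot)^{1/2}$ and $\mathbb P(\tau<\infty)\le7\alpha$, the second part of (5) follows. ∎

*Proof of Theorems 2 and 3.* For any $\alpha\in(0,c]$ define

$$
r_\alpha=\inf\{r\ge0:\mathbb P(|R|>r)\le\alpha\},\qquad\mathcal L_\alpha=\mathbb E\min(R^2,r_\alpha^2).
$$

Then $\mathbb P(|R|>r_\alpha)\le\alpha$ and $\mathcal L_\alpha\ge\alpha r_\alpha^2$. Apply Lemma 3 with $r=\sqrt{(\mathcal L_\alpha+h)/\alpha}$, which is at least $\max(r_\alpha,\sqrt h)$. Then apply Lemma 4 with the resulting $\lambda$, threshold $r_\alpha$ and level $C\alpha$. Since $\sqrt\alpha\,\omega(\alpha)\le C$, the number

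$$
(\mathcal L_\alpha+h)^{1/2}+\omega(\alpha)\big(N(\mathcal L_\alpha+h)\big)^{\frac1{p+1}}\alpha^{\frac p{p+1}} \tag{20}
$$

is an error bound at level $\alpha$.

Now take $\alpha$ from (6). It remains to show that $\mathcal L_\alpha\le2l_M$ with probability at least $1-\delta$. This is trivial if $r_\alpha=0$. Otherwise, the variables $\min(|R^{(j)}|^2,r_\alpha^2)/r_\alpha^2$ lie in $[0,1]$ and have mean at least $\alpha$. By the Chernoff bound, their average is below half its mean with probability at most $e^{-M\alpha/8}=\delta$. ∎

*Proof of Proposition 1.* Lemma 4 remains valid. The only change is that $D_N$ differs from $R$ by the Euler error in $g$, whose $L^2$ norm is at most $C\sqrt h$.

In place of Lemma 3, take $\lambda=r+K+3/\sqrt h$. A Gaussian variable with mean $G$ and any variance lies in $[-b,b]$ with probability at most $b/|G|$, provided $b\le|G|/2$. If $|Y_n|\ge2^j\lambda$, then $|G_n|\ge h8^j\lambda^3$. Hence

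$$
\mathbb P\big(|Y_{n+1}|<2^{j+1}\lambda\,\big|\,\mathcal F_{t_n}\big)\le\frac{2\cdot4^{-j}}{h\lambda^2}.
$$

These bounds sum over $j\ge0$ to less than $1/2$. So $\mathbb P(\max_n|Y_n|>\lambda)\le2\,\mathbb P(|R|>r)$. Apply Lemma 4 with $r=r_\alpha$ and level $3\alpha$, and finish with the same Chernoff bound. ∎

## Appendix D: Proof of Sharpness

We first record a discretization estimate that is also used in Appendix E. Let $f=y-y^3$, and let $v$ be the bounded solution of (1) with a bounded Lipschitz terminal value $\psi$. Put $V_t=v(t,X_t)$ and $\zeta_t=\nabla v(t,X_t)$. Suppose that

$$
1+3v(t,x)^2\le k(t),\qquad k\text{ is nondecreasing},\qquad\int_0^Tk(t)\,dt\le C. \tag{21}
$$

Then $J_t=\exp\int_0^tf'(V_s)\,ds$ satisfies $c\le J_t\le C$. Differentiating Duhamel's formula shows that $\zeta_t+\int_0^tf'(V_s)\zeta_s\,ds$ is a martingale. Hence so is $\mathcal N_t=J_t\zeta_t$, with $\mathcal N_T=J_T\nabla\psi(X_T)$.

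Run (3) from $y_0=V_0$ with adapted controls $Z_n$, and define

$$
U_j=\sum_{n<j}\int_{t_n}^{t_{n+1}}\Big[(Z_n-\zeta_t)\cdot dW_t+\big(f(V_t)-f(V_{t_n})\big)dt\Big],\qquad U_j^*=\max_{i\le j}|U_i| .
$$

**Lemma 5.** *(a) On every path with $\sum_{n<N}h(U_n^*)^2\le c$, we have $|Y_N-\psi(X_T)|\le CU_N^*$.*

*(b) For $i<j\le N$,*

$$
\mathbb E\Big[\sum_{n=i}^{j-1}\int_{t_n}^{t_{n+1}}|\zeta_t-\zeta_{t_n}|^2dt\ \Big|\ \mathcal F_{t_i}\Big]\le Ch\,\mathbb E\big[|\mathcal N_{t_j}|^2\,\big|\,\mathcal F_{t_i}\big].
$$

*Proof.* (a) Put $D_n=Y_n-V_{t_n}$. Then $D_{n+1}=a_nD_n+U_{n+1}-U_n$, where

$$
a_n=1-h+h(3V_{t_n}^2+3V_{t_n}D_n+D_n^2),\qquad|a_n-1|\le2hk(t_n)+3hD_n^2 .
$$

The discrete Gronwall inequality gives $|D_n|\le CU_n^*\exp(3\sum_{i<n}hD_i^2)$. For small $c$, induction keeps the sum in the exponent below one.

(b) Let $k_n=\int_{t_n}^{t_{n+1}}k\,dt$. For $t\in[t_n,t_{n+1}]$,

$$
|\zeta_t-\zeta_{t_n}|\le C\big(|\mathcal N_t-\mathcal N_{t_n}|+k_n|\mathcal N_{t_n}|\big).
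$$

Square this, and use the orthogonality of martingale increments together with $\sum_nk_n^2\le C$. ∎

*Proof of Theorem 4.* We construct a false terminal condition $\psi\ge0$ with

$$
\mathbb P(\psi(W_1)\ne0)\le\frac1{8M},\qquad\mathbb E\psi(W_1)\ge cm,\qquad\mathbb E\psi'(W_1)^2\le Cm^{p+1}M^p\log M. \tag{22}
$$

Let $v$ be the corresponding solution, and take $y_0=v(0,0)$ and $\phi_n=\partial_xv(t_n,\cdot)$. With probability at least $7/8$, $\psi$ vanishes at all sampled endpoints. In that case $R=Y_N-\psi(W_1)$ on every sampled path.

Put $\lambda=mM$ and $\ell=(\log(eM))^{-1/2}$, and let $\bar\Phi$ be the standard normal tail. If $a\ge0$ and $\bar\Phi(a)\ge1/(8M)$, then $a\le C/\ell$. Consequently $\bar\Phi(a+\ell)\ge c\,\bar\Phi(a)$.

**The case $f=0$.** Choose $a$ with $\bar\Phi(a)=1/(8M)$, and set $\psi(x)=\lambda\min(1,(x-a)_+/\ell)$. Then (22) holds and $y_0=\mathbb E\psi(W_1)$. The process $\zeta_t=\partial_xv(t,W_t)$ is a martingale, so

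$$
\mathbb E|Y_N-\psi(W_1)|^2=\sum_n\int_{t_n}^{t_{n+1}}\mathbb E|\zeta_t-\zeta_{t_n}|^2dt\le h\,\mathbb E\psi'(W_1)^2 .
$$

Markov's inequality completes this case.

**The case $f=y-y^3$.** Choose $a$ with $\bar\Phi(a)=m/8$, and put $w=\ell/\lambda$. Let $\psi$ be the sum of the symmetric tent functions of height $\lambda$ on the intervals $[a+j\ell-w,\,a+j\ell]$, $j\ge1$. The Gaussian density decreases on $[a,\infty)$, so

$$
\mathbb P(\psi(W_1)\ne0)\le\frac w\ell\bar\Phi(a)=\frac1{8M},\qquad\mathbb E\psi(W_1)\ge\tfrac12\bar\Phi(a+\ell)\ge cm .
$$

It follows that $\mathbb E\psi(W_1)^2\le\lambda^2/M$ and $\mathbb E\psi'(W_1)^2\le\lambda^4/(\ell^2M)$. This proves (22).

The Feynman–Kac formula reads

$$
V_t=\mathbb E\Big[\psi(W_1)\exp\int_t^1(1-V_s^2)\,ds\ \Big|\ \mathcal F_t\Big], \tag{23}
$$

and the same formula holds from any starting point. Each tent has integral $\ell/2$, and the tents are spaced $\ell$ apart. Hence

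$$
0\le v(t,x)\le e\,\mathbb E\psi(x+W_{1-t})\le C\min\big(\lambda,\ 1+\ell/\sqrt{1-t}\,\big).
$$

We may therefore take $k(t)=C\big(1+\min(\lambda^2,\ell^2/(1-t))\big)$. Its integral is at most $C(1+\ell^2\log(\lambda/\ell))\le C$, because $\lambda\le M$. So (21) holds, and (23) gives $y_0\ge cm$.

Let $I_j=\mathbb E|\mathcal N_{t_j}|^2$, which is nondecreasing in $j$. By (23) and Itô's formula for $V^2$,

$$
\sup_t\mathbb EV_t^2\le\frac{C\lambda^2}M,\qquad
\sum_{j<N}hI_j\le C\,\mathbb E\int_0^1\zeta_t^2dt\le\frac{C\lambda^2}M,\qquad
I_N\le\frac{C\lambda^4}{\ell^2M}.
$$

For $t\in[t_n,t_{n+1}]$ with $n<j$, we have $|f(V_t)-f(V_{t_n})|\le k(t)|V_t-V_{t_n}|$. Since $|f(V)|\le C\lambda^2V$, we also have

$$
\mathbb E|V_t-V_{t_n}|^2\le C(hI_j+h^2\lambda^6/M).
$$

Lemma 5(b), together with the inequalities of Doob and Minkowski, now gives

$$
\mathbb E(U_j^*)^2\le C(hI_j+h^2\lambda^6/M).
$$

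In particular,

$$
M\,\mathbb E\sum_{j<N}h(U_j^*)^2\le C(h\lambda^2+h^2\lambda^6).
$$

If $N$ exceeds a large multiple of $\lambda^3$, the hypothesis of Lemma 5(a) therefore holds on all $M$ paths with probability at least $15/16$. Moreover $\mathbb E(U_N^*)^2\le Ch\lambda^4/(\ell^2M)$. So the sample mean of $(U_N^*)^2$ is at most $Chm^4M^3\log M$ with probability at least $15/16$. The three exceptional events have total probability at most $1/4$. ∎

## Appendix E: Convergence with XNet

We use two results from learning theory; see [1] for background.

- *Relative deviations* [2]. Suppose a class of events induces at most $\Pi$ subsets on any $2M$ points, and let $\mathbb P_M$ be the empirical measure. The probability that some member $A$ satisfies $\mathbb P(A)-\mathbb P_M(A)>\eta\sqrt{\mathbb P(A)}$ is at most $4\Pi e^{-M\eta^2/4}$.
- *Warren's bound*, in the form given in [10]. If $k\ge n$, then $k$ real polynomials of degree at most $\Delta$ in $n$ variables take at most $(8e\Delta k/n)^n$ sign patterns.

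*Proof of Theorem 5(a).* Fix a path. By (4), $Z_n\cdot\Delta W_n$ is a ratio of polynomials in $\theta$ of degree at most $2L$, with positive denominator. Since

$$
Y_{n+1}=(1-h)Y_n+hY_n^3+Z_n\cdot\Delta W_n,
$$

each $Y_n$ is also such a ratio. Its degree $d_n$ satisfies $d_0=1$ and $d_{n+1}\le3d_n+2L$, so $d_N\le3^N(L+1)$.

The condition $R_\theta^2>s$ is thus a polynomial inequality in $(\theta,s)$ of degree at most $2d_N+1$. For the class of events $\{R_\theta^2>s\}$, Warren's bound gives $\log(4\Pi/\delta)\le C_2\kappa$.

Take $\alpha=16C_2\kappa/M$ and $\eta=\sqrt\alpha/2$. With probability at least $1-\delta$, every event of the class with $\mathbb P(A)\ge\alpha$ has $\mathbb P_M(A)\ge\mathbb P(A)/2$. Then, for every $\theta$,

$$
\mathcal L_\alpha(\theta)=\int_0^{r_\alpha(\theta)^2}\mathbb P(R_\theta^2>s)\,ds\le2\int_0^\infty\mathbb P_M(R_\theta^2>s)\,ds=2\,l_M(\theta).
$$

The hypothesis on $M$ gives $\alpha\le cN^{-2/3}$. The claim follows from (20) with $p=3$. ∎

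*Proof of Theorem 5(b).* Set the initial value in $\theta^*$ to $u(0,\xi)$. By part (a), it suffices to show that $l_M(\theta^*)\le C(h+\varepsilon^2)/\delta$ with probability at least $1-3\delta$. We use Lemma 5 with $\psi=g$. Here $k$ is constant and $|\mathcal N|\le C$.

Switch the control to $\zeta_{t_n}$ from the first step at which the running sum in (8) would exceed $\varepsilon^2$. With probability at least $1-\delta$, this changes nothing on any sampled path. For the modified control, $U$ is the sum of three terms.

1. The martingale $\sum_n(Z_n-\zeta_{t_n})\cdot\Delta W_n$ has predictable quadratic variation at most $\varepsilon^2$.

2. The martingale $\sum_n\int_{t_n}^{t_{n+1}}(\zeta_{t_n}-\zeta_t)\cdot dW_t$ has quadratic variation $h\sum_nQ_n$, where $Q_n=h^{-1}\int_{t_n}^{t_{n+1}}|\zeta_t-\zeta_{t_n}|^2dt\le C$. By Lemma 5(b), $\mathbb E[\sum_{n\ge i}Q_n\mid\mathcal F_{t_i}]\le C$. Restarting whenever the sum has grown by $2C$ gives $\mathbb P(\sum_nQ_n>3Cj)\le2^{-j}$. So the quadratic variation exceeds $h\sqrt N$ with probability at most $Ce^{-c\sqrt N}$.

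3. The drift term is bounded by $C\sum_n\int_{t_n}^{t_{n+1}}|V_t-V_{t_n}|\,dt$, and $V$ has bounded drift and diffusion coefficients. This bound has second moment at most $Ch$. It exceeds a fixed positive constant with probability at most $CNe^{-cN}$.

Doob's inequality and the exponential martingale inequality now give, for any fixed $c'>0$,

$$
\mathbb E(U_N^*)^2\le C(h+\varepsilon^2),\qquad\mathbb P(U_N^*>c')\le Ce^{-c\min(\sqrt N,\,\varepsilon^{-2})}.
$$

By (8), Lemma 5(a) applies on all sampled paths with probability at least $1-\delta$. Markov's inequality for the sample mean of $(U_N^*)^2$ completes the proof. ∎

*Proof of Corollary 1.* By Duhamel's formula and the smoothing of the heat kernel, $\nabla u(t_n,\cdot)$ is $C\sqrt N$-Lipschitz for $n<N$. On the cube $\xi+[-N,N]^d$, its tensor Bernstein polynomial of degree $N^4$ in each variable therefore has uniform error at most $C_dN^{-1/2}$.

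Put $J=dN^4$. The polynomials of total degree at most $J$ are spanned by at most $(J+1)^d$ powers $(w\cdot x)^j$ with $j\le J$. The $j$-th derivative of $s\mapsto(s\,w\cdot x+i)^{-1}$ at $s=0$ is a nonzero complex multiple of $(w\cdot x)^j$. Finite differences approximate this derivative locally uniformly, using $j+1$ units of the form (4). Hence XNets of width $(J+1)^{d+1}$ attain error $\varepsilon=C_dN^{-1/2}$ on the cube.

A path leaves the cube with probability at most $4de^{-N^2/(2T)}$. Since $M$ is polynomial in $N$, (8) holds for large $N$ after enlarging $C_d$. Finally $P\le C_dNL$, so $N^{2/3}\kappa=O(N^{8/3}L)=o(M)$. Theorem 5(b) applies. ∎
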